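\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\co}{\operatorname{co}}

\title{\bf Vanishing Hysteresis Can Produce Every Filippov Sliding Motion in a Network with Three Self-Repressing Genes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hysteresis turns a discontinuous, piecewise linear gene network into a well-posed hybrid system. We study the limit in which the hysteresis widths tend to zero in fixed ratios, for networks in which self-repression holds $m$ genes at their thresholds. For $m\le2$ this limit is known to select, generically, a single Filippov solution. We prove that, for every $m\ge3$ and almost every choice of rates, selection fails on an open cone of widths. We then give an explicit network of three such genes and one reporter in which it fails completely. From each fixed initial state in an open set, the solutions converge until the third threshold is reached, and their limit points are exactly all the Filippov continuations. This property is robust to small changes of the parameters. In a second family of networks, attracting sliding motions fill the Filippov range as densely as desired, and each one occurs for a set of reciprocal widths of positive density.
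\end{abstract}

\section{Introduction}

\subsection{Piecewise linear models of gene networks and sliding motion}

In the models of Glass and Kauffman \cite{GK}, a protein is degraded linearly and synthesized at a rate that jumps when one of its regulators crosses a threshold. A gene that represses itself can be driven to its own threshold and held there. The equations then have no classical solution. Gouz\'e and Sari \cite{GS} proposed using the convexification of Filippov \cite{F}. This restores existence, but once two or more genes are held at their thresholds, the genes that they regulate may have infinitely many futures.

The usual response is to regularize the switches and ask which Filippov solutions survive in the limit. For steep sigmoids this was done by Plahte and Kj{\o}glum \cite{PK} and by Machina, Edwards and van den Driessche \cite{MED}. And\`o, Edwards and Guglielmi \cite{AEG} examine the nonuniqueness that remains, and Guglielmi and Hairer \cite{GH} give partial results for more than two switching surfaces. At the other extreme, vanishing measurement errors that can be chosen freely as functions of time generate all solutions of the convexified system; see \cite{SGT} and the work of Hermes and H\'ajek discussed there.

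\subsection{The role of hysteresis as a regularization}

Shu and Sanfelice \cite{SS} replaced the step functions by relays with hysteresis, within the hybrid systems framework of \cite{GST}. In their two-gene loop, hysteresis creates a limit cycle, which shrinks to the intersection of the thresholds as the widths decrease. This suggests that narrow hysteresis might give a definite meaning to the piecewise linear model in larger networks as well.

On one attracting switching surface, vanishing hysteresis does produce Filippov's solution; see, e.g., \cite{BSFJ}. The closest earlier work is that of Alexander and Seidman \cite{AS}, who showed that it generically selects a sliding motion on an attracting intersection of two surfaces. Jeffrey, Kafanas and Simpson \cite{JKS} found that the selected velocity depends erratically on the parameters; see also \cite{DE}. Simpson \cite{S} observed a failure of convergence of a different kind, at a tangential singularity, where an orbit alternates between two exits as the width decreases. The theory for two surfaces rests on rotation numbers of circle maps. We are not aware of an earlier answer to the selection question for three or more surfaces.

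\subsection{Contributions and organization of the paper}

We consider $m$ genes held at their thresholds by self-repression, with hysteresis half-widths $\eps h_1,\dots,\eps h_m$, and let $\eps\to0$.
\begin{enumerate}
\item {\em Generic selection stops at two genes.} For every $m\ge3$ and all rates outside a proper algebraic set, there is an open cone of vectors $h$ for which two different sliding motions are limits (Theorem~\ref{thm:generic}).
\item {\em With three genes, hysteresis may exclude no sliding motion at all.} For an explicit network and all nearby parameters, every Filippov solution on the intersection of the thresholds is a limit. For an open set of initial states, all of them are obtained from one initial state by varying $\eps$ alone (Theorem~\ref{thm:main}). No noise or input is involved. With more genes, and initial states depending on $\eps$, every convex differential inclusion generated by finitely many Lipschitz vector fields is obtained exactly (Corollary~\ref{cor:universal}).
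\item {\em The failure need not be confined to exceptional widths.} In another robust family of three-gene networks, arbitrarily many attracting sliding motions coexist. For almost every initial state in an open set, each occurs for a set of values of $1/\eps$ of positive density (Theorem~\ref{thm:stable}).
\end{enumerate}
By the second result, a solution concept for these networks that admits the limits of the hybrid model must admit all of Filippov's sliding solutions.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:results} contains the theorems and their proofs, and Section~\ref{sec:numbers} evaluates the main example. Two preliminary propositions are proved in the Appendix.

\section{A Hybrid Systems Model for Networks of Self-Repressing Genes}
\label{sec:model}

\subsection{Modeling of the network}

The {\em core} of the network consists of $m$ genes with concentrations $x_i\ge0$ and logic variables $q_i\in\{0,1\}$. We call $q\in Q:=\{0,1\}^m$ the {\em mode}. The core drives downstream variables $w\in\R^{n_w}$. The hybrid system $\HS_\eps$ flows according to
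\begin{equation}\label{eq:H}
\dot x_i=f_i(q)-\gamma_ix_i,\qquad \dot q=0,\qquad \dot w=g(q,w)
\end{equation}
on the set where, for each $i$, $x_i\le\theta_i+\eps h_i$ if $q_i=0$ and $x_i\ge\theta_i-\eps h_i$ if $q_i=1$. As in \cite{SS}, $q_i$ jumps from $0$ to $1$ at $x_i=\theta_i+\eps h_i$ and from $1$ to $0$ at $x_i=\theta_i-\eps h_i$. We say that relay $i$ {\em switches on} and {\em off}, and we call a maximal time interval with $q_i=1$ a {\em pulse}.

The constants $\gamma_i,\theta_i,h_i$ are positive, $f_i(q)\ge0$, and each $g(q,\cdot)$ is globally Lipschitz. The main example of a downstream variable is a reporter gene, $\dot w=k(q)-w$. Throughout, each core gene represses itself in the following sense:
\begin{equation}\label{eq:self}
v_i(q):=f_i(q)-\gamma_i\theta_i\quad\text{is positive if }q_i=0\text{ and negative if }q_i=1.
\end{equation}
The numbers $s_i(q):=|v_i(q)|$ are the {\em speeds}, and $s_{\min}$ is the least of them. We always take $\eps$ so small that $\eps\gamma_ih_i\le s_{\min}/2$ for all $i$.

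Put $\ell_i:=2h_i$ and define the {\em level} $y_i:=(x_i-\theta_i)/\eps+h_i$. Gene $i$ is {\em in its band} when $0\le y_i\le\ell_i$. In the fast time $\tau=t/\eps$,
\begin{equation}\label{eq:fast}
\frac{dy_i}{d\tau}=v_i(q)-\eps\gamma_i(y_i-h_i),
\end{equation}
and relay $i$ switches on at $y_i=\ell_i$ and off at $y_i=0$. This system also makes sense for $\eps=0$.

If $x_i(0)<\theta_i$, we write $t_i$ for the time at which the solution of $\dot x_i=f_i(0)-\gamma_ix_i$ reaches $\theta_i$.

\subsection{Filippov solutions and hysteresis limits}

\begin{definition}[Filippov solution]
A locally absolutely continuous curve $(x,w)$ is a {\em Filippov solution} if there is a measurable probability vector $p(t)\in\R^Q$ such that, for almost all $t$,
\[
\dot x_i=\sum_qp_qf_i(q)-\gamma_ix_i,\qquad \dot w=\sum_qp_q\,g(q,w),
\]
and every mode with $p_q(t)>0$ has $q_i=0$ when $x_i(t)<\theta_i$ and $q_i=1$ when $x_i(t)>\theta_i$. We call $p$ its {\em weights}.
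\end{definition}

By \eqref{eq:self}, $|x_i-\theta_i|$ decreases at rate at least $s_{\min}$ while it is positive. Every Filippov solution therefore reaches $\Sigma:=\{x=\theta\}$ and stays there. On $\Sigma$ the weights are any measurable function with values in the polytope
\[
P:=\Big\{p\ge0:\ \sum_qp_q=1,\ \sum_qp_qv(q)=0\Big\}.
\]

\begin{definition}[hysteresis limit]
A {\em hysteresis limit} is a locally uniform limit on $[0,\infty)$ of the $(x,w)$ components of solutions to $\HS_{\eps_k}$, where $\eps_k\to0$ and all other parameters, including $h$, are fixed.
\end{definition}

The {\em mode indicator} $p^\eps(t)\in\R^Q$ of a solution to $\HS_\eps$ is the unit vector of its current mode. The symbol $\rightharpoonup$ denotes weak-$*$ convergence in $L^\infty$.

\section{Dynamical Properties of the Model as Hysteresis Vanishes}
\label{sec:results}

\subsection{Existence of solutions and of limits}

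\begin{proposition}\label{prop:exist}
From each point of the flow set, $\HS_\eps$ has a solution defined for all $t\ge0$, unique up to the order of simultaneous jumps. If $\eps_k\to0$ and the initial states are bounded, then along a subsequence $p^{\eps_k}\rightharpoonup p$ and the solutions converge locally uniformly to a Filippov solution with weights $p$.
\end{proposition}

The question is which Filippov solutions arise in this way. Define a matrix $A$ with rows indexed by $(i,a)\in\{1,\dots,m\}\times\{0,1\}$ and columns indexed by $Q$, and a linear map $E:\R^m\to\R^{2m}$, by
\[
A_{(i,a),q}:=\begin{cases}s_i(q)&\text{if }q_i=a,\\0&\text{otherwise,}\end{cases}
\qquad (E\ell)_{(i,a)}:=\ell_i .
\]
Suppose that all core genes are in their bands during a time interval of bounded length. Let $\omega_q$ be the time spent in mode $q$, and let $N_i$ be the number of times relay $i$ switches on. Computing the total rise and the total fall of each $x_i$ in two ways gives the balance law
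\begin{equation}\label{eq:balance}
A\omega=\eps E(N_1\ell_1,\dots,N_m\ell_m)+O(\eps).
\end{equation}
The constant depends only on the parameters and on the bound for the length.

The matrix $A$ is square exactly when $m\le2$. The next statement is the selection theorem of \cite{AS}, in the form needed here.

\begin{proposition}\label{prop:two}
Let $m=1$, or let $m=2$ and $\det A\ne0$. For each $h$ there is $\mu\in P$ such that $p^\eps\rightharpoonup\mu$ as $\eps\to0$, for any choice of solutions starting in the bands.
\end{proposition}

\subsection{Generic nonuniqueness for three or more genes}

\begin{theorem}\label{thm:generic}
Let $m\ge3$. There is a nonzero polynomial $\Delta$ in the speeds with the following property. If $\Delta\ne0$, there is a nonempty open cone of vectors $h$ for which, for all small $\eps$, the core has two periodic solutions whose mode indicators converge weakly-$*$ to constants $\mu,\mu'\in P$ with different supports.
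\end{theorem}

Consequently, a reporter $\dot w=k(q)-w$ has two different hysteresis limits from each point of $\Sigma$, unless $k$ lies in the hyperplane orthogonal to $\mu-\mu'$.

The proof finds one periodic solution and then follows a path to a second one, in the manner of piecewise linear homotopy methods \cite{ES}. The difficulty is that, for $\eps=0$, reversing the switching sequence of a periodic solution gives another one with the same mode frequencies. The assumption $m\ge3$ prevents the path from ending at this mirror image.

\begin{proof}
{\em Step 1: the generic conditions.} Let $\Delta$ be the product of all minors of the matrices $[A\ E]$ and $(v_i(q))$ that are not identically zero as polynomials in the speeds. For $S\subset Q$, let $A_S$ consist of the columns of $A$ indexed by $S$. If $\Delta\ne0$, then:
\begin{itemize}
\item[(G1)] any $m$ of the vectors $v(q)$ are linearly independent;
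\item[(G2)] $A_S$ is invertible if $S$ is a cycle of $2m$ distinct modes along which each relay switches on once and off once;
\item[(G3)] if $A_S$ has rank less than $2m$, its range does not contain the range of $E$.
\end{itemize}
Indeed, the nonzero entries of $A$ are independent variables, and so are those of $(v_i(q))$ up to sign. This gives (G1). For (G2), match each mode $q$ of the cycle with the row $(i,q_i)$, where $i$ is the relay that switches next. This is a bijection, so the determinant has a nonzero term.

For (G3), take speeds at which $A_S$ has its generic rank, and a nonzero row vector $\psi$ with $\psi A_S=0$. Choose $(i,a)$ with $\psi_{(i,a)}\ne0$. Multiplying the speeds in that row by a positive constant preserves the rank and divides $\psi_{(i,a)}$ by the constant. We can thus arrange $\psi E\neq0$. Hence the generic rank of $[A_S\ E]$ exceeds that of $A_S$, and both generic ranks are attained where $\Delta\ne0$.

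{\em Step 2: a first periodic solution.} Triangulate $[0,1]^m$ by the simplices spanned by the maximal chains $\mathbf 0=q^0<q^1<\dots<q^m=\mathbf 1$, and extend $v$ affinely on each simplex. By \eqref{eq:self} and the Poincar\'e--Miranda theorem, the extension has a zero. So $\sum_{j=0}^m\tau_jv(q^j)=0$ for some chain and some $\tau_j\ge0$ with sum one. By (G1), all $\tau_j$ are positive and the $v(q^j)$ span $\R^m$.

Put $q^{m+j}:=\mathbf 1-q^j$ for $1\le j<m$, and $S:=\{q^0,\dots,q^{2m-1}\}$. This is a cycle as in (G2). The Hamming distance between $q^j$ and $q^k$ is the distance between $j$ and $k$ in $\mathbb Z/2m\mathbb Z$. Give the new modes small positive durations and correct the old ones, so that $\sum_{j<2m}\tau_jv(q^j)=0$ with all $\tau_j>0$. Each level then rises as far as it falls, which means that $A_S(\tau_j)_j=E\ell$ for some $\ell>0$.

By (G2), this equation has a positive solution for all nearby $\ell$. By (G3), we can choose $\ell$ so that $e_0:=E\ell$ lies in no proper subspace spanned by columns of $A$.

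{\em Step 3: the space of schedules.} A {\em schedule} is an oriented circle of any positive length with $m$ labeled arcs, taken up to rotation. Each arc and its complement must have positive length. Arc $i$ represents the pulse of relay $i$. For a schedule $\xi$, let $\omega(\xi)\in\R^Q$ list the times spent in the modes, and put
\[
\Phi(\xi):=A\omega(\xi)\in\R^{2m}_{>0}.
\]
A schedule is a periodic solution of \eqref{eq:fast} with $\eps=0$ exactly when $\Phi(\xi)=e_0$. Step 2 gives one such schedule, $\xi_0$.

The map $\Phi$ is continuous. It is proper as a map into the open orthant, because its components are comparable to the lengths of the arcs and their complements. The schedules with a given cyclic order of the $2m$ switchings form a {\em cell}. The $2m$ nonnegative gaps between consecutive switchings are coordinates on the cell, and $\Phi$ is linear in them. If exactly one gap vanishes, the two coinciding switchings belong to different relays. Such a schedule lies in exactly two cells, which together form a neighborhood of it.

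Reflection of the circle defines a continuous involution $\iota$ on schedules, with $\Phi\circ\iota=\Phi$. If $\iota\xi=\xi$, some reflection preserves every arc. Each relay then switches just once on a half circle between the two fixed points of that reflection. Hence
\begin{equation}\label{eq:sym}
\iota\xi=\xi\quad\Longrightarrow\quad \xi\text{ spends positive time in at most }m+1\le2m-2\text{ modes}.
\end{equation}

{\em Step 4: a second periodic solution.} On the range of $\Phi$, the ratio of $\Phi_{(1,0)}+\Phi_{(1,1)}$ to $\Phi_{(2,0)}+\Phi_{(2,1)}$ is bounded. So an open subset of the orthant lies outside the range. Choose $e_1$ in this subset such that the segment $[e_0,e_1]$ misses every subspace $W$ of dimension at most $2m-2$ spanned by columns of $A$. This is possible because $e_0\notin W$, so it suffices to avoid the finitely many proper subspaces $W+\R e_0$.

We claim that the compact set $Z:=\Phi^{-1}([e_0,e_1])$ is a one-dimensional manifold with boundary $\Phi^{-1}(e_0)$. Let $\xi\in Z$, and let $W$ be spanned by the columns belonging to its positive gaps. Then $\dim W\ge2m-1$, so at most one gap vanishes. If $W$ is a hyperplane, it contains $\Phi(\xi)$ but not $e_0$, and therefore it does not contain $e_1-e_0$. In all cases, $W+\R(e_1-e_0)=\R^{2m}$.

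It follows that, in the coordinates of each cell containing $\xi$, the preimage of the line through $e_0$ and $e_1$ is a line. If a gap vanishes, this line is transverse to the corresponding facet. Since $e_1$ is not in the range, $Z$ is an open arc near $\xi$ whenever $\Phi(\xi)\ne e_0$. If $\Phi(\xi)=e_0$, then $W=\R^{2m}$, all gaps are positive and $\Phi$ is locally invertible, so $\xi$ is an endpoint. This proves the claim.

The component of $Z$ containing $\xi_0$ is thus a compact arc with another endpoint $\xi_1\in\Phi^{-1}(e_0)$. If $\xi_1=\iota\xi_0$, then $\iota$ maps this arc into itself and has a fixed point on it. That is impossible by \eqref{eq:sym} and the choice of $e_1$. Hence $\xi_1\notin\{\xi_0,\iota\xi_0\}$.

The schedule $\xi_1$ visits a set $S'$ of $2m$ distinct modes, and $A_{S'}$ is invertible. Suppose $S'=S$. By the formula for Hamming distances in Step 2, $\xi_1$ traverses the cycle $S$ forward or backward. By (G2) it has the same durations as $\xi_0$, so it equals $\xi_0$ or $\iota\xi_0$. This contradiction shows that $S'\ne S$.

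{\em Step 5: persistence.} Both $A_S^{-1}E\ell$ and $A_{S'}^{-1}E\ell$ are positive for $\ell$ in an open cone. Fix such an $\ell$ and either switching order. For given durations, start $y_i$ at the appropriate edge of its band, and compute from \eqref{eq:fast} the distance it covers during its run with $q_i=a$. These $2m$ distances are smooth functions of the durations and $\eps$. At $\eps=0$ they are given by the invertible matrix $A_S$ or $A_{S'}$.

By the implicit function theorem, they equal $E\ell$ for suitable durations depending continuously on small $\eps$. Each $y_i$ is monotone during a run, so it reaches the opposite edge exactly at the end of the run. We obtain two periodic solutions of period $O(\eps)$, whose mode frequencies tend to vectors with supports $S$ and $S'$.
\end{proof}

\subsection{Recovery of all Filippov sliding solutions}

Consider the core
\begin{equation}\label{eq:net}
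\begin{aligned}
\dot x_1&=(1-q_1)\big(21+14q_3+45q_3(1-q_2)\big)-x_1, &\quad \theta_1&=20,& h_1&=50,\\
\dot x_2&=(1-q_2)\big(21+39q_1(1-q_3)\big)-x_2, & \theta_2&=20,& h_2&=100,\\
\dot x_3&=31(1-q_3)-x_3, & \theta_3&=30,& h_3&=75.
\end{aligned}
\end{equation}
Gene 1 activates gene 2 and gene 2 represses gene 1, which is the loop studied in \cite{SS}. Gene 3, the {\em clock}, activates gene 1 and represses gene 2. Every interaction has a definite sign.

A {\em nearby core} is one whose values $f_i(q),\gamma_i,\theta_i,h_i$ are close to those in \eqref{eq:net}, with $f_3$ still depending on $q_3$ only. Write $s_3^0$ and $s_3^1$ for the speeds of the clock when $q_3=0$ and $q_3=1$. Its period in fast time and its duty ratio at $\eps=0$ are
\[
T_c:=\ell_3/s_3^0+\ell_3/s_3^1,\qquad \delta:=s_3^0/(s_3^0+s_3^1).
\]
The downstream variables read relay 2 during the clock pulses:
\begin{equation}\label{eq:gate}
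g(q,w)=g_*(w)\ \text{ if }q_3=0,\qquad g(q,w)=g_{q_2}(w)\ \text{ if }q_3=1.
\end{equation}
An example is the reporter $\dot w=k\,q_2q_3-w$ with a constant $k>0$.

\begin{theorem}\label{thm:main}
For the core \eqref{eq:net} and all sufficiently nearby cores, and any globally Lipschitz $g_*,g_0,g_1$ in \eqref{eq:gate}, the following hold.
\begin{enumerate}
\item The hysteresis limits starting on $\Sigma$ are exactly the Filippov solutions starting on $\Sigma$. They are the curves $(\theta,w)$ with
\begin{equation}\label{eq:incl}
\dot w\in(1-\delta)g_*(w)+\delta\co\{g_0(w),g_1(w)\}.
\end{equation}
\item There is a nonempty open set $U\subset\R^3_{>0}$ with the following property. Fix $x(0)\in U$, $q(0)=0$ and any $w(0)$, and let $(x^\eps,w^\eps)$ be the solution to $\HS_\eps$ from this state. There is $t^*>0$ such that $(x^\eps,w^\eps)$ converges uniformly on $[0,t^*]$, as $\eps\to0$, to a Filippov solution that reaches $\Sigma$ at time $t^*$. The limit points of $(x^\eps,w^\eps)$ on $[0,\infty)$ are exactly all the Filippov continuations of this solution.
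\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:two}, no two-gene core with $\det A\ne0$ has more than one sliding limit from a given point, so three genes are needed.

The mechanism is as follows. Relay 1 makes two pulses in each clock cycle. The first adds to $y_2$ an amount that depends on the bit $q_2$ just read. The second magnifies small differences in $y_2$ enough to make either bit possible in the next cycle. We make this precise with two lemmas, the second of which is the standard path argument for a topological horseshoe; cf.\ \cite{KY}.

Let $(u,z)$ denote the core state
\[
q=(0,0,0),\qquad y_1=0,\qquad y_2=z,\qquad y_3=\ell_3-u,
\]
and let $R:=[40,45]\times[10,190]$. For $u\in[40,45]$ and $\zeta\in[5,195]$, put
\[
a_0:=\frac{100-u}{60}\in\Big[\frac{11}{12},1\Big],\qquad
a_1:=\frac{100-u}{15}\in\Big[\frac{11}{3},4\Big],\qquad
Y:=105+\frac{\zeta}{40}\in(105,110),
\]
and $d:=a_1+5-Y/40\in(5.9,6.4)$. Define
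\[
Z_0(u,\zeta):=20a_0+\zeta/40\in(18,25),\qquad Z_1(u,\zeta):=210-u-d\in(158,165).
\]
Both functions are affine and strictly increasing in $\zeta$. For $b\in\{0,1\}$, let $R_b\subset R$ be the parallelogram of the points $(u,Z_b(u,\zeta))$.

\begin{lemma}\label{lem:branches}
Consider \eqref{eq:fast} for the core \eqref{eq:net} with $\eps=0$. The solution from $(u,Z_b(u,\zeta))$ arrives at $(45-a_b,\zeta)$ after the switchings in Table~\ref{tab:events}, which occur at distinct times in the order shown. It meets one clock pulse on the way, and $q_2=b$ throughout that pulse.
\end{lemma}

\begin{table}[htbp]
\caption{Switchings during one return, with $a:=a_b$ and $c:=a+110-\zeta/40$. The solution starts at fast time $-u$. The starred switchings occur only for $b=1$.}\label{tab:events}
\centering\small\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|c|c|c|c|c|c|c|c|c|c|}\hline
time&$d-10$&$0$&$a$&$5$&$d$&$a+5$&$c-10$&$a+105$&$c$&$a+110$\\\hline
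relay&2 on$^*$&3 on&1 on&3 off&2 off$^*$&1 off&2 on&1 on&2 off&1 off\\\hline
\end{tabular}
\end{table}

\begin{proof}
The bands have lengths $100,200,150$ and the falling speeds are $20,20,30$. Pulses of the three relays therefore last $5,10,5$ time units. All rising speeds equal $1$, with two exceptions. When $q_3=1$, $y_1$ rises at speed $60$ if $q_2=0$ and at speed $15$ if $q_2=1$. When $q_1=1$ and $q_3=0$, $y_2$ rises at speed $40$.

The clock pulse is $[0,5]$, and the next one begins at time $155$. At time $0$ we have $y_1=u$.

Let $b=0$. Then $y_2$ rises at speed $1$ up to time $5$, when it equals $z+u+5<200$. Thus $q_2=0$ during the clock pulse, and relay 1 is on during $[a_0,a_0+5]$. At the end of this interval,
\[
y_2=z+u+5+40a_0=60a_0+u+5+\zeta/40=Y.
\]

Let $b=1$. Then relay 2 switches on at time $200-z-u=d-10\in(-u,0)$ and off at time $d\in(5,a_1+5)$. Thus $q_2=1$ during the clock pulse, and relay 1 is on during $[a_1,a_1+5]$. At the end of this interval, $y_2=40(a_1+5-d)=Y$.

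In both cases $y_1=0$ and $y_2=Y$ at time $a+5$. Relay 2 next switches on at time $a+205-Y=c-10\in(a+95,a+100)$. The second pulse of relay 1 is $[a+105,a+110]$, and relay 2 switches off at time $c$, in the interior of that pulse. At time $a+110$ we have $y_2=40(a+110-c)=\zeta$ and $y_3=a+105=150-(45-a)$.
\end{proof}

A {\em crossing} is a continuous path in $R$ with $z=10$ at one end and $z=190$ at the other.

\begin{lemma}\label{lem:bits}
For every sufficiently nearby core there is $\eps_0>0$ with the following property. Let a crossing be parametrized by a compact interval $J$, and let $\eps:J\to(0,\eps_0]$ be continuous. For each sequence of bits $b_0,b_1,\dots$ there is a point of $J$ whose solution, with the corresponding value of $\eps$, has $q_2=b_j$ throughout the $j$th clock pulse for every $j$.
\end{lemma}

\begin{proof}
The switchings in Lemma~\ref{lem:branches} are transversal and occur at distinct times, and $R_b$ is compact. For nearby cores and small $\eps$, the same switchings therefore occur from every point of $R_b$. The return point $(u',z')$ is continuous in $(u,z,\eps)$ and uniformly close to $(45-a_b,\zeta)$. In particular, $u'\in[40,45]$ on $R_b$, $z'<10$ on the side $\zeta=5$, and $z'>190$ on the side $\zeta=195$.

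Since $10<Z_b<190$, every crossing has a subpath in $R_b$ that joins these two sides. The image of this subpath contains a crossing. Repeating the argument with $b=b_0,b_1,\dots$ gives nested compact subintervals of $J$. Any common point has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\em Item 1.} Hysteresis limits are Filippov solutions by Proposition~\ref{prop:exist}. For $p\in P$, the equation $\sum_qp_qv_3(q)=0$ gives $\sum_{q_3=1}p_q=\delta$. So Filippov solutions on $\Sigma$ satisfy \eqref{eq:incl}.

Conversely, let $w$ solve \eqref{eq:incl}. By measurable selection, there is a measurable probability vector $(\beta_0(t),\beta_1(t))$ with
\begin{equation}\label{eq:relaxed}
\dot w=(1-\delta)g_*(w)+\delta\sum_b\beta_b(t)g_b(w).
\end{equation}
Divide $[0,\infty)$ into intervals of length $\eps T_c$, grouped in blocks of $\lceil\eps^{-1/2}\rceil$ intervals. Assign a bit $b_j^\eps$ to the $j$th interval so that, in each block, the proportion of each bit $b$ is within $\eps^{1/2}$ of the mean of $\beta_b$ over the block.

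Apply Lemma~\ref{lem:bits} to these bits, with constant $\eps$ and the crossing $u=42$. The clock period is $\eps T_c(1+o(1))$ and its duty ratio tends to $\delta$. The resulting solutions therefore satisfy
\begin{equation}\label{eq:weak}
\mathbf 1\{q_3=1,\ q_2=b\}\rightharpoonup\delta\beta_b,\qquad \mathbf 1\{q_3=0\}\rightharpoonup1-\delta.
\end{equation}
Start them with $w^\eps(0)=w(0)$. Every limit point of $w^\eps$ solves \eqref{eq:relaxed}, whose solution is unique. Hence $(x^\eps,w^\eps)\to(\theta,w)$.

\medskip
{\em Item 2.} Put $\bar t:=\theta_2/(4\max_qf_2(q))$ and
\[
U:=\{x(0)\in\R^3_{>0}:\ x_1(0)<\theta_1,\ \ x_2(0)<\theta_2/2,\ \ x_3(0)<\theta_3,\ \ t_1<t_3<\eta\},
\]
where $\eta\in(0,\bar t\,]$ is chosen in Step 3. The constants in Steps 1 and 2 do not depend on $\eta$ or on $x(0)\in U$. How small $\eps$ must be may depend on $x(0)$.

{\em Step 1: the approach to $\Sigma$.} Define the {\em auxiliary solution} by holding $q_2=0$ for all time, and write $\hat x_2^\eps$ for its second concentration. It agrees with the true solution until $\hat x_2^\eps$ reaches $\theta_2+\eps h_2$. After that, $\hat x_2^\eps$ never falls below this value, by \eqref{eq:self}.

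Relays 1 and 3 first switch at times $t_1+O(\eps)$ and $t_3+O(\eps)$. Between these times gene 1 is a one-gene core, and afterwards genes 1 and 3 form a two-gene core. For \eqref{eq:net}, with columns ordered as $(q_1,q_3)=00,01,10,11$, the matrix of the latter core is
\[
\hat A=\begin{bmatrix}1&60&0&0\\0&0&20&20\\1&0&1&0\\0&30&0&30\end{bmatrix}.
\]
It is invertible, and remains so for nearby cores. By Proposition~\ref{prop:two}, the auxiliary mode indicator $\hat p^\eps$ converges weakly-$*$ to a function $p$ that is constant on each of $(0,t_1)$, $(t_1,t_3)$ and $(t_3,\infty)$. The auxiliary solutions thus converge locally uniformly.

Let $X_2$ be the limit of $\hat x_2^\eps$. It satisfies
\begin{equation}\label{eq:slope}
\dot X_2\ge s_{\min}-\gamma_2(X_2-\theta_2),
\end{equation}
so it crosses $\theta_2$ transversally at a time $t^*\in[2\bar t,\theta_2/s_{\min}]$. In particular, $t^*-t_3\ge\bar t$. The first switching time of relay 2 tends to $t^*$, so the true solutions converge on $[0,t^*]$. By Proposition~\ref{prop:exist}, every limit point is a Filippov continuation of this limit. It remains to realize each continuation.

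{\em Step 2: varying $\eps$ produces a crossing.} Call $\eps$ {\em good} if $q_1=0$ and $y_1\in[40,45]$ when the clock first switches on.

For \eqref{eq:net} with $\eps=0$ and $q_2\equiv0$, start from such a state. As in Lemma~\ref{lem:branches}, relay 1 makes two pulses, and the second ends with $\ell_3-y_3=45-(100-y_1(0))/60\in[44,44.1]$. This number is also the value of $y_1$ when the clock next switches on. The switchings involved are transversal and distinct. So, for nearby cores and small good $\eps$, the auxiliary solution repeats this pattern in every clock cycle.

Let $\sigma_n$ be the time at which the second pulse of the $n$th cycle ends, and let $u_n$ and $z_n$ be the values of $\ell_3-y_3$ and $y_2$ at that time. Then $u_n\in[40,45]$, and $(u_n,z_n)$ is continuous in $\eps$ on any interval of small good values.

For good $\eps$, on bounded time intervals after the first clock switching, we have $N_1=2N_3+O(1)$, and $\eps N_3T_c$ equals the length of the interval up to $O(\eps)$. By \eqref{eq:balance} and the invertibility of $\hat A$, the occupation times equal a fixed vector times that length, up to $O(\eps)$. By Proposition~\ref{prop:two}, this vector is the value of $p$ on $(t_3,\infty)$. The same estimate holds for the one-gene stage. Hence $\int_0^t(\hat p^\eps-p)=O(\eps)$ for bounded $t$.

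Variation of constants and an integration by parts give $\hat x_2^\eps-X_2=O(\eps)$ on bounded intervals. Also $\sigma_n=t_3+n\eps T_c+O(\eps)$ for bounded $n\eps$. Therefore
\[
z_n=\frac{X_2(t_3+n\eps T_c)-\theta_2}{\eps}+O(1)\qquad\text{whenever }n\eps T_c\le t^*+1.
\]
Write $\lambda:=1/\eps$. By \eqref{eq:slope}, there is a constant $M$ such that, for these $n$ and small good $\eps$,
\[
z_n>190\ \text{ if }\ nT_c-(t^*-t_3)\lambda\ge M,\qquad
z_n<10\ \text{ if }\ nT_c-(t^*-t_3)\lambda\le-M.
\]

Put $L:=(2M+T_c)/\bar t$. Suppose that $\lambda_0$ is large and that all $\eps$ with $\lambda\in[\lambda_0,\lambda_0+L]$ are good. Let $n$ be the least integer with $nT_c\ge(t^*-t_3)\lambda_0+M$. Then $z_n>190$ at $\lambda_0$ and $z_n<10$ at $\lambda_0+L$. So $(u_n,z_n)$ is a crossing on some subinterval $J$. On $J$ we have $z_n\le190<\ell_2$, so the true and auxiliary solutions agree up to time $\sigma_n$. Moreover, $\sigma_n\to t^*$ uniformly on $J$ as $\lambda_0\to\infty$.

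{\em Step 3: long intervals of good values exist.} Before the clock first switches, gene 1 oscillates alone with period $\eps T_1(\eps)$. The function $T_1$ and the first switching times of relays 1 and 3 are smooth in $\eps$ at $0$. The real number of cycles completed by gene 1 between these two times is therefore
\begin{equation}\label{eq:phase}
\phi(\lambda)=\frac{t_3-t_1}{T_1(0)}\,\lambda+\phi_0+O(1/\lambda)
\end{equation}
for some constant $\phi_0$. At $\eps=0$, the conditions $q_1=0$ and $y_1\in[41,44]$ define an arc of phases in $\R/\mathbb Z$, of length $\chi>0$. A small $\eps$ is good whenever $\phi$ lies in this arc modulo one.

Choose $\eta\le\bar t$ with $\eta L/T_1(0)<\chi/2$. The slope in \eqref{eq:phase} is then positive and less than $\chi/(2L)$. Hence there are arbitrarily large $\lambda_0$ for which all of $[\lambda_0,\lambda_0+L]$ is good.

{\em Step 4: conclusion.} By item 1, a given Filippov continuation solves \eqref{eq:relaxed} for some $\beta$, with time counted from $t^*$. For each $\lambda_0$ from Step 3, apply Lemma~\ref{lem:bits} to the crossing from Step 2 and the bits $b_j^{1/\lambda_0}$. This yields a value of $\eps$ with $\eps\lambda_0\to1$ and $\sigma_n\to t^*$ as $\lambda_0\to\infty$. Thus \eqref{eq:weak} holds after $t^*$ along these values, and the solutions converge to the given continuation.
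\end{proof}

\begin{corollary}\label{cor:universal}
Let $F_b$, $b\in\{0,1\}^r$, be globally Lipschitz vector fields on $\R^{n_w}$. There is a system \eqref{eq:H} with $2r+1$ core genes whose hysteresis limits starting on $\Sigma$ are exactly the curves $(\theta,w)$ with $\dot w\in\co\{F_b(w):b\in\{0,1\}^r\}$. These are also exactly its Filippov solutions starting on $\Sigma$.
\end{corollary}

\begin{proof}
Let $r$ copies of genes 1 and 2 of \eqref{eq:net} share one clock, and let $b$ list their variables $q_2$. Put $g=0$ when $q_3=0$ and $g=F_b/\delta$ when $q_3=1$. Given the clock, the copies do not interact. Lemma~\ref{lem:bits}, applied to each copy with the crossing $u=42$, therefore produces any sequence in $\{0,1\}^r$. The proof of item 1 now applies with this larger alphabet.
\end{proof}

\subsection{Attracting sliding motions}

The values of $\eps$ that realize a given continuation in Theorem~\ref{thm:main} may be very sparse. One could still hope for convergence after discarding a set of values of $1/\eps$ of density zero. Here the density of a set $\Lambda\subset(0,\infty)$ is the limit of $|\Lambda\cap(0,\lambda)|/\lambda$ as $\lambda\to\infty$.

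The following core shows that this can fail too. For an odd integer $N$ and $0<\kappa<1$, let
\begin{equation}\label{eq:divider}
\dot x_i=(1-q_i)(2-\kappa+2\kappa q_3)-x_i\quad(i=1,2),\qquad \dot x_3=2(1-q_3)-x_3,
\end{equation}
with $\theta=(1,1,1)$ and $\ell=(N,N,1)$. On $\Sigma$, the Filippov solutions for the reporter $\dot w=q_1q_2-w$ are those of $\dot w\in I-w$, where $I:=\{\sum_{q_1=q_2=1}p_q:\ p\in P\}$.

\begin{theorem}\label{thm:stable}
For each $\alpha>0$ there are $N$ and $\kappa$ such that, for \eqref{eq:divider} and all sufficiently close cores with the same dependencies between genes, there are numbers $\rho_0,\dots,\rho_{N-1}\in I$ with the following properties.
\begin{enumerate}
\item The interval $I$ has length greater than $1/2-\alpha$, and each of its points is within $\alpha$ of some $\rho_j$.
\item Let $q(0)=0$. For almost every $x(0)<\theta$ with $\max\{t_1,t_2\}<t_3$, and each $j$, there is a set $\Lambda_j$ of positive density such that $q_1q_2\rightharpoonup\rho_j$ on $(t_3,\infty)$ as $1/\eps\to\infty$ in $\Lambda_j$.
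\end{enumerate}
\end{theorem}

\begin{proof}
Take \eqref{eq:divider} with $\eps=0$, and let the clock be on during $[0,1]$ modulo $2$. For $i=1,2$, the level $y_i$ falls at speed $1$. It rises at speed $1+\kappa$ when the clock is on and $1-\kappa$ when it is off. If it leaves $0$ at time $-1/2$, it reaches $N$ at time $N-1/2$, in the middle of a clock pulse, and returns to $0$ at time $2N-1/2$. This is a periodic solution of period $2N$. A small initial delay is multiplied by $(1-\kappa)/(1+\kappa)$ in each period.

Sample gene $i$ each time the clock switches on. The resulting map has an attracting orbit of period $N$. Relay $i$ and the clock never switch together on this orbit, so near it the map is smooth in the state, the parameters and $\eps$. The orbit therefore persists. Each of its points has a fixed neighborhood that the $N$th iterate contracts into itself, uniformly for close cores and small $\eps$.

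Start genes 1 and 2 in neighborhoods that are $j$ clock cycles apart. Then $q_1q_2\rightharpoonup\rho_j$, where $\rho_j\in I$ is the fraction of time for which the two limiting periodic pulses overlap. This number is continuous in the parameters, and for \eqref{eq:divider} it is
\[
\rho_j=\frac{|N-2j|}{2N},\qquad\text{with values }\ \frac1{2N},\ \frac3{2N},\ \dots,\ \frac12 .
\]
For $p\in P$, the equation $\sum_qp_qv_1(q)=0$ gives $\sum_{q_1=1}p_q\le(1+\kappa)/(2+\kappa)$. So $I\subset[0,1/2+\kappa]$, also for close cores. Item 1 follows by taking $N$ large and $\kappa$ small.

Before the clock first switches, genes 1 and 2 oscillate independently. As in \eqref{eq:phase}, their phases at that switching are $(t_3-t_i)\lambda/T_i(0)+\phi_{0,i}+o(1)$, where $\lambda=1/\eps$. For almost every $x(0)$ the ratio of the two slopes is irrational. By Weyl's theorem, the pair of phases is then equidistributed in the torus as $\lambda\to\infty$. For each $j$, it lies in a small box inside the required product of neighborhoods for a set of $\lambda$ of positive density.
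\end{proof}

\section{Numerical illustration}
\label{sec:numbers}

The following values come from the exact formulas in Lemma~\ref{lem:branches}. For \eqref{eq:net}, $T_c=155$ and $\delta=1/31$. At $\eps=0$, each branch of the return map has a saddle fixed point:
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
branch&$u$&$z$&multipliers&mean of $q_2q_3$\\\hline
$b=0$&$2600/59\approx44.07$&$44000/2301\approx19.12$&$1/60,\ 40$&$0$\\\hline
$b=1$&$575/14\approx41.07$&$260200/1599\approx162.73$&$1/15,\ 1600$&$1/31$\\\hline
\end{tabular}
\end{center}
For the reporter $\dot w=31q_2q_3-w$, the inclusion \eqref{eq:incl} is $\dot w\in[0,1]-w$. From one initial state in $U$, the reporter can therefore converge after $t^*$ to a curve that decays to $0$, to a curve that tends to $1$, or to a solution of $\dot w=\frac12(1+\sin\Omega t)-w$ with any prescribed frequency $\Omega$. Which of these occurs depends only on the sequence along which $\eps$ tends to zero. In all cases the three core concentrations stay within $O(\eps)$ of their thresholds.

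\section{Conclusion}

For one or two self-repressing genes, vanishing hysteresis generically determines the sliding motion for all ratios of the widths. For three or more, almost every core has an open set of ratios for which it does not. For a robust family of three-gene cores with a clock-gated output, the limits exhaust Filippov's sliding solutions, even from a fixed initial state. Filippov's set thus cannot, in general, be reduced without losing limits of the deterministic hybrid model.

Two questions remain open. Theorem~\ref{thm:generic} gives neither the size of the cone of widths nor the stability of the two periodic solutions. We also do not know whether almost every core with $m\ge3$ has widths for which the limits contain all solutions of a nontrivial differential inclusion.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:exist}}

On the flow set, $\dot x_i\ge s_{\min}/2$ if $q_i=0$ and $\dot x_i\le-s_{\min}/2$ if $q_i=1$. Each $x_i$ therefore reaches its switching value in finite time, and the solution must then jump. Afterwards $x_i$ stays in its band and must cross the whole band between consecutive switchings of relay $i$. This takes a time bounded below by a positive multiple of $\eps$, so jumps do not accumulate. Simultaneous jumps change different logic variables and commute. This gives existence for all $t\ge0$ and uniqueness.

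For bounded initial states, the curves $(x^{\eps_k},w^{\eps_k})$ are uniformly bounded and uniformly Lipschitz on bounded intervals. Along a subsequence they converge locally uniformly to some $(x,w)$, and $p^{\eps_k}\rightharpoonup p$. The integral form of \eqref{eq:H} is linear in the mode indicator, so it passes to the limit. On a compact time interval where $x_i<\theta_i$, the definition of the flow set forces $q_i=0$ for large $k$. The case $x_i>\theta_i$ is symmetric. Hence $(x,w)$ is a Filippov solution with weights $p$. \qed

\subsection{Proof of Proposition~\ref{prop:two}}

Let $m=2$. Assign to gene $i$ the phase $y_i$ if $q_i=0$ and $2\ell_i-y_i$ if $q_i=1$, taken modulo $2\ell_i$. Under \eqref{eq:fast}, for small $\eps\ge0$, both phases increase at rates between two positive constants. Solutions on this torus are unique forward and backward in time.

A limit of solutions, with converging initial phases and values of $\eps$, again has strictly increasing phases. It meets the switching values only at isolated times, and so it is a solution. The flow is therefore continuous in the initial state and in $\eps$.

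Consequently, the map that takes the phase of gene 2 from one on-switching of relay 1 to the next is an orientation-preserving circle homeomorphism. Its natural lift depends continuously on $\eps$, and hence so does its rotation number $\varrho(\eps)$. On every orbit segment, $N_2=\varrho(\eps)N_1+O(1)$.

On a fixed interval $[0,t]$ the product $\eps N_1$ is bounded, so \eqref{eq:balance} gives
\[
\omega=\eps N_1\nu+o(1),\qquad \nu:=A^{-1}E\big(\ell_1,\varrho(0)\ell_2\big).
\]
For $m=1$ the same formula holds with $\nu:=A^{-1}E\ell_1$. Since $\sum_q\omega_q=t$, we have $\sum_q\nu_q>0$ and $\omega\to t\mu$, where $\mu:=\nu/\sum_q\nu_q$. This holds for every $t>0$, so $p^\eps\rightharpoonup\mu$. Finally, $\mu\in P$ by Proposition~\ref{prop:exist}. \qed

\end{document}
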